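\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title[Self-improvement of optimal Poincar\'e inequalities]{On the self-improvement of optimal weighted Poincar\'e inequalities for symmetric one-dimensional diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Spectral gap; Diffusion operator; Weighted Poincar\'e inequality; Beckner inequality.}

\begin{abstract}
We ask how far an optimal weighted Poincar\'e inequality on the line can be strengthened into Beckner's inequality of exponent $p\in[1,2)$ with no loss in the constant. When the measure and the weight are even and the spectral gap $\lambda_1$ is positive, we prove that the supremum $p^*$ of such exponents satisfies $\frac12(1-\lambda_1/\lambda_2)\le p^*-1\le 4(1-\lambda_1/\lambda_2)$, where $\lambda_2$ is the spectral gap on even functions. The factor $1/2$ is optimal. In particular, an improvement exists if and only if $\lambda_1$ lies strictly below the essential spectrum. We apply this to the inequalities of Bonnefont, Joulin and Ma. For the Gaussian measure with weight $1/(1+bx^2)$, no such improvement exists when $b\ge1/2$, while $p^*-1$ lies between $(1-2b)^2/3$ and $(1-2b)^2$ when $0<b<1/2$. A second criterion shows that $p^*=2-8b+O(b^2)$ as $b\to0$. For the generalized Cauchy distribution of parameter $\beta$ with weight $1+x^2$, an improvement exists exactly when $\beta>3/2$.
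\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ be a probability measure on $\rr$ with density $e^{-V}$ and let $\sigma$ be a positive function. Throughout the paper, $V$ and $\sigma$ are continuous and \emph{even}. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$, we set
$$
\EE(f):=\int_\rr\sigma^2f'^2\,d\mu ,
$$
and we let $H$ be the space of locally absolutely continuous functions $f\in L^2(\mu)$ with $\EE(f)<\infty$. The self-adjoint operator attached to this form is $-\LL$, where $\LL f:=e^{V}(\sigma^2e^{-V}f')'$. Its spectral gap
$$
\lambda_1:=\inf\left\{\frac{\EE(f)}{\Var_\mu(f)}: f\in H,\ f\neq\mathrm{const}\right\}
$$
is the best constant in the Poincar\'e inequality with weight $\sigma^2$. We always assume that $\lambda_1>0$.

Bonnefont, Joulin and Ma \cite[Theorems 2.2 and 3.1]{bjm} computed $\lambda_1$ in two families. For the standard Gaussian measure with $\sigma^2(x)=1/(1+bx^2)$, they found
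\begin{equation}\label{eq:bjmG}
\lambda_1=\begin{cases}1-b&\text{if }0<b<1/2,\\ 1/(4b)&\text{if }b\ge1/2.\end{cases}
\end{equation}
For the generalized Cauchy distribution, whose density is proportional to $(1+x^2)^{-\beta}$, with $\sigma^2(x)=1+x^2$, they found
\begin{equation}\label{eq:bjmC}
\lambda_1=\begin{cases}2(\beta-1)&\text{if }\beta>3/2,\\ (\beta-1/2)^2&\text{if }1/2<\beta\le3/2.\end{cases}
\end{equation}

These constants cannot be increased, but one may try to keep them and to replace the variance by a stronger functional. The usual scale for this purpose is that of Beckner \cite{beckner,lo}. For $p\in[1,2)$, let $\Lambda_p$ be the largest constant such that
\begin{equation}\label{eq:beckner}
\Lambda_p\,B_p(f)\le\EE(f)\quad\text{for all }f\in H,\qquad\text{where}\quad B_p(f):=\frac{\|f\|_2^2-\|f\|_p^2}{2-p}.
\end{equation}
It suffices to consider $f\ge0$. The case $p=1$ is the Poincar\'e inequality, and the limit $p\to2$ is the logarithmic Sobolev inequality. Using $\|f\|_p\ge\|f\|_1$ on one side, and small bounded perturbations of constants on the other, one gets
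\begin{equation}\label{eq:trivial}
(2-p)\lambda_1\le\Lambda_p\le\lambda_1 .
\end{equation}
We call $p\in[1,2)$ \emph{admissible} if $\Lambda_p=\lambda_1$, and we denote by $p^*$ the supremum of the admissible exponents. Thus $p^*$ measures how far the optimal Poincar\'e inequality can be improved along this scale.

Let us recall what is known about this question. The Hardy-type criterion of Barthe and Roberto \cite{br} gives $\Lambda_p$ up to a universal factor, so it cannot detect the equality $\Lambda_p=\lambda_1$. Beckner's hypercontractivity argument, see also \cite{abd}, shows that every $p$ is admissible when the logarithmic Sobolev inequality holds with the constant given by the spectral gap. However, the two families above satisfy no logarithmic Sobolev inequality. The intertwining method of Bonnefont and Joulin \cite{bj} yields Beckner inequalities for monotone functions from any increasing function $g$ such that $\sigma g'$ is monotone on $\rr$. For the odd eigenfunction of a symmetric diffusion, this forces $\sigma g'$ to be constant. The closest result is due to Bakry, Gentil and Scheffer \cite{bgs}: for the Cauchy distribution with $\beta\ge2$, every $p\le2(\beta-1)/\beta$ is admissible. A smaller range was obtained by Nguyen \cite{nguyen}, and extensions under curvature-dimension conditions are given in \cite{gz}. We know of no admissible exponent $p>1$ in the literature for \eqref{eq:bjmG}, nor for \eqref{eq:bjmC} with $\beta\le2$.

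Our main result is that $p^*-1$, although defined by a nonlinear problem, is determined up to a universal factor by the spectrum. Set
$$
\lambda_2:=\inf\left\{\frac{\EE(f)}{\Var_\mu(f)}: f\in H\text{ even},\ f\neq\mathrm{const}\right\},\qquad \Delta:=1-\frac{\lambda_1}{\lambda_2}\in[0,1).
$$
With no assumption of curvature or of decay at infinity, we prove that
\begin{equation}\label{eq:main}
\frac{\Delta}{2}\le p^*-1\le4\Delta .
\end{equation}
The factor $1/2$ is optimal, and the factor $4$ can be replaced by $1+o(1)$ as $\Delta\to0$. This gives a second meaning to the transitions at $b=1/2$ and $\beta=3/2$ in \eqref{eq:bjmG} and \eqref{eq:bjmC}: they are exactly the points where self-improvement stops.

The paper is organized in the following way. Section \ref{sect:general} contains the proof of \eqref{eq:main}, and then a sufficient condition and a necessary condition for admissibility which use the shape of the first eigenfunction. Section \ref{sect:gauss} treats the Gaussian family. There we determine $p^*-1$ within a factor $3$ for every $b$, and we find the exact slope of $p^*$ at $b=0$. Section \ref{sect:cauchy} treats the Cauchy family, for which we obtain $p^*-1$ within a factor $2$ when $3/2<\beta\le5/2$, and exactly for all other $\beta>1/2$.

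\section{Beckner inequalities for symmetric diffusions}
\label{sect:general}

\subsection{Estimates in terms of the spectrum}

Given a function $f$, we write $\check f(x):=f(-x)$, and we denote by $f_e:=(f+\check f)/2$ and $f_o:=(f-\check f)/2$ its even and odd parts. Since $\mu$ and $\sigma$ are even,
$$
\Var_\mu(f)=\Var_\mu(f_e)+\Var_\mu(f_o)\quad\text{and}\quad\EE(f)=\EE(f_e)+\EE(f_o).
$$
The key step is to bound $B_p$ by a quadratic form which loses nothing on the odd part. On the symmetric two-point space, the following lemma reduces to the classical inequality of Bonami \cite{bonami}. A polynomial majorant of another kind is used by Frank and Ivanisvili \cite{fi} for the entropy on finite cycles.

\begin{lem}\label{lem:key}
For every $p\in(1,2)$ and every nonnegative $f\in L^2(\mu)$,
$$
B_p(f)\le\Var_\mu(f_o)+\frac{p}{2-p}\,\Var_\mu(f_e).
$$
\end{lem}

\begin{proof}
Set $\eta:=p-1$ and $\Phi(s):=(s^p-1-p(s-1))/(p\eta)$, which is nonnegative on $[0,\infty)$. We claim that
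\begin{equation}\label{eq:young}
\Phi(s)+\Phi(t)\ge-(s-1)(t-1),\qquad s,t\ge0 .
\end{equation}
By symmetry, only the case $s\ge1$ and $t=1-v$ with $v\in[0,1]$ needs a proof. The supremum $\Psi(v):=\sup_{s\ge1}\{(s-1)v-\Phi(s)\}$ is attained at $s=(1+\eta v)^{1/\eta}$, so that $\Psi'(v)=(1+\eta v)^{1/\eta}-1$. For $v<1$ we get
$$
\Psi''(v)=(1+\eta v)^{(1-\eta)/\eta}\le e^{(1-\eta)v}\le(1-v)^{\eta-1}=\Phi''(1-v).
$$
Both $\Psi(v)$ and $\Phi(1-v)$ vanish at $v=0$ together with their first derivatives. Hence $\Psi(v)\le\Phi(1-v)$, which is \eqref{eq:young}.

By homogeneity we may assume that $\int f\,d\mu=1$. We apply \eqref{eq:young} with $s=f(x)$ and $t=f(-x)$ and integrate. Since $f$ and $\check f$ have the same law,
$$
2\int_\rr\Phi(f)\,d\mu\ge-\Cov_\mu(f,\check f)=\Var_\mu(f_o)-\Var_\mu(f_e).
$$
By convexity of $y\mapsto y^{2/p}$,
$$
\|f\|_p^2\ge1+\frac2p\left(\int_\rr f^p\,d\mu-1\right)=1+2\eta\int_\rr\Phi(f)\,d\mu .
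$$
As $\|f\|_2^2=1+\Var_\mu(f_e)+\Var_\mu(f_o)$, we conclude that
$$
\|f\|_2^2-\|f\|_p^2\le(1-\eta)\Var_\mu(f_o)+(1+\eta)\Var_\mu(f_e).
$$
It remains to divide by $1-\eta=2-p$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Assume that $V$ and $\sigma>0$ are continuous and even, and that $\lambda_1>0$.
\begin{itemize}
\item[$(i)$] For every $p\in[1,2)$,
$$
\min\left\{\lambda_1,\frac{2-p}{p}\,\lambda_2\right\}\le\Lambda_p\le\min\left\{\lambda_1,\frac{5-p}{4}\,\lambda_2\right\}.
$$
In particular, every $p\le2\lambda_2/(\lambda_1+\lambda_2)=1+\Delta/(2-\Delta)$ is admissible, and no $p>1+4\Delta$ is admissible.
\item[$(ii)$] As $\Delta\to0$, we have $p^*-1\le(1+o(1))\Delta$, uniformly in $(\mu,\sigma)$.
\item[$(iii)$] The infimum of $(p^*-1)/\Delta$ over all such pairs $(\mu,\sigma)$ with $\Delta>0$ equals $1/2$.
\end{itemize}
\end{thm}

\begin{proof}
The case $p=1$ follows from \eqref{eq:trivial}, so let $p>1$.

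\smallskip
$\circ$ \emph{The lower bound in $(i)$.} For nonnegative $f\in H$, Lemma \ref{lem:key} gives
$$
B_p(f)\le\frac{\EE(f_o)}{\lambda_1}+\frac{p}{2-p}\,\frac{\EE(f_e)}{\lambda_2},
$$
and the two energies add up to $\EE(f)$.

\smallskip
$\circ$ \emph{The upper bound in $(i)$.} Fix $\lambda>\lambda_2$ and an even function $k\in H$ with $\EE(k)<\lambda\Var_\mu(k)$. We use the formula
$$
\Var_\mu(k)=2\int_0^\infty\!\!\int_0^\infty(k(x)-k(y))^2\,\mu(dx)\,\mu(dy).
$$
By Fatou's lemma, the strict inequality persists if $k$ is replaced by the constant $k(r)$ outside a large interval $[-r,r]$. It persists again if $k$ is then replaced by $\int_0^{|x|}|k'(y)|\,dy$, which has the same energy and at least the same variance. So we may assume that $k\ge0$, $k(0)=0$, $\Var_\mu(k)=1$ and $\EE(k)<\lambda$.

Put $m:=(\int k\,d\mu)^2$ and $f:=\sqrt2\,k\,\mathbf 1_{(0,\infty)}\in H$. Then
$$
\EE(f)<\lambda,\qquad\|f\|_2^2=1+m,\qquad\|f\|_1^2=m/2 .
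$$
With $\theta:=2/p-1$, H\"older's inequality yields $\|f\|_p^2\le(m/2)^\theta(1+m)^{1-\theta}$. For any $A\in(0,1)$, the arithmetic-geometric mean inequality gives
$$
m+A=(1-A)m+A(1+m)\ge\left(\frac{(1-A)m}{\theta}\right)^{\theta}\left(\frac{A(1+m)}{1-\theta}\right)^{1-\theta}.
$$
Consequently $\|f\|_p^2\le m+A$ as soon as
\begin{equation}\label{eq:A}
\theta\log\frac{2(1-A)}{\theta}\ge(1-\theta)\log\frac{1-\theta}{A}.
\end{equation}
In that case $\|f\|_2^2-\|f\|_p^2\ge1-A$, and letting $\lambda\downarrow\lambda_2$ we obtain
\begin{equation}\label{eq:upperA}
(1-A)\Lambda_p\le(2-p)\lambda_2 .
\end{equation}

Write $s:=1-1/p\in(0,1/2)$, so that $\theta=1-2s$, and choose
$$
A:=\frac{3s}{4-5s}=\frac{3(p-1)}{5-p}.
$$
Then $2(1-A)/\theta=8/(4-5s)$ and $(1-\theta)/A=1+5\theta/3$. Since $\log(1+y)\le y$, condition \eqref{eq:A} follows from
$$
\log\frac{8}{4-5s}-\frac{10s}{3}\ge0 .
$$
The left-hand side decreases on $[0,1/2]$, and its value at $s=1/2$ is $\log(16/3)-5/3>0$. Hence \eqref{eq:upperA} holds with $1-A=4(2-p)/(5-p)$. Together with \eqref{eq:trivial}, this proves $(i)$.

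\smallskip
$\circ$ \emph{Proof of $(ii)$.} The value $A:=(1-\theta)2^{-\theta/(1-\theta)}$ also satisfies \eqref{eq:A}, because the right-hand side is then $\theta\log2$ and $1-A\ge\theta$. If $p$ is admissible, \eqref{eq:upperA} reads $(1-A)(1-\Delta)\le2-p$, whence $p-1\le\Delta+A$. Now $A=o(p-1)$ as $p\to1$, and $p-1\le4\Delta$ by $(i)$. This proves $(ii)$.

\smallskip
$\circ$ \emph{Proof of $(iii)$.} The infimum is at least $1/2$ by $(i)$. For the converse we approximate a three-point space. Fix a small $d>0$. Let $X$ have law $(1-d)\delta_0+\frac d2(\delta_{-1}+\delta_1)$ and let $Z$ be an independent standard Gaussian variable. We take for $\mu$ the law of $X+\varepsilon Z$ and we choose $\sigma^2=e^V$, so that $\EE(f)=\int f'^2dx$. By the Cauchy--Schwarz inequality,
$$
\mathbb E\,|f(X+\varepsilon Z)-f(X)|^2\le\varepsilon\,\EE(f).
$$
Thus the standard deviations of $f(X+\varepsilon Z)$ and $f(X)$ differ by at most $\sqrt{\varepsilon\EE(f)}$. The supremum of $\Var(f(X))/\EE(f)$ is $d/2$ over odd functions and $d(1-d)/2$ over even functions. It follows that $\lambda_1\to2/d$ and $\Delta\to d$ as $\varepsilon\to0$.

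Let $\bar p$ be a limit point of $p^*$ as $\varepsilon\to0$. By $(i)$, $\bar p-1\le4d$. The function $f(x)=\min\{x_+,1\}$ has energy $1$, so $\lambda_1(\|f\|_2^2-\|f\|_{p^*}^2)\le2-p^*$. In the limit this becomes $1-(d/2)^{2/\bar p-1}\le2-\bar p$, that is,
$$
\bar p-1\le(d/2)^{2/\bar p-1}\le(d/2)^{1-8d}.
$$
The last quantity is equivalent to $d/2$ as $d\to0$, which proves $(iii)$.
\end{proof}

The qualitative content of the theorem is the following dichotomy.

\begin{cor}\label{cor:dicho}
Under the assumptions of Theorem \ref{thm:main}, some $p>1$ is admissible if and only if $\lambda_1$ lies strictly below the essential spectrum of $-\LL$.
\end{cor}

\begin{proof}
By Theorem \ref{thm:main}, $p^*>1$ if and only if $\lambda_2>\lambda_1$. We have $\EE(f)\ge\lambda_2\|f\|_2^2$ whenever $f$ has mean zero on each of the two half-lines. These functions form a subspace of codimension $2$, so the essential spectrum is contained in $[\lambda_2,\infty)$. This gives one implication.

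Conversely, suppose that $\lambda_2=\lambda_1$ lies strictly below the essential spectrum. Then it has an even centered eigenfunction $k$. The odd function $\mathrm{sgn}(x)(k(x)-k(0))$ has energy $\EE(k)$ and variance $\Var_\mu(k)+k(0)^2$, so the definition of $\lambda_1$ forces $k(0)=0$. The function $\sigma^2e^{-V}k'$ is continuous and odd, hence it also vanishes at $0$. By uniqueness for the linear equation $\LL k=-\lambda_1k$ we get $k=0$, a contradiction.
\end{proof}

As a first illustration, take $\sigma\equiv1$ and the exponential power distribution of \cite{bjm}, with density proportional to $e^{-|x|^\alpha/\alpha}$, $\alpha\ge1$. For $\alpha>1$ the spectrum is discrete, because $V'^2/4-V''/2\to\infty$ at infinity. For $\alpha=1$, the even functions $e^{a|x|}$ with $a\uparrow1/2$ show that $\lambda_2=\lambda_1=1/4$. Hence $p^*>1$ exactly when $\alpha>1$. This includes the range $1<\alpha<2$, in which the logarithmic Sobolev inequality fails.

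\subsection{Estimates in terms of the first eigenfunction}

For the Ornstein--Uhlenbeck operator we have $\lambda_2=2\lambda_1$, and Theorem \ref{thm:main} only reaches $p=4/3$, whereas $p^*=2$. Near this model we need finer tools. We first recall the estimate of Chen and Wang \cite{cw}, on which \cite{bjm} is based, with a short proof. For an interval $J$, we denote by $\mu_J$ the measure $\mu$ conditioned on $J$.

\begin{lem}[Chen--Wang]\label{lem:cw}
Let $V$, $\sigma$ and $g$ be smooth on an open interval $J$, with $g'>0$ and $(-\LL g)'\ge\lambda g'$ on $J$ for some $\lambda>0$. Then $\lambda\Var_{\mu_J}(f)\le\int\sigma^2f'^2d\mu_J$ for every $f\in H$. In particular, if $J=(0,\infty)$ then $\lambda_2\ge\lambda$.
\end{lem}

\begin{proof}
It suffices to treat a compact subinterval $[a,c]$ of $J$. Let $w$ and $M$ be the density and the distribution function of $\mu_{[a,c]}$. Set $h:=-\LL g$ and $u:=\sigma^2g'w>0$, so that $u'=-hw$. For $x<y$ we have
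$$
(f(y)-f(x))^2\le(h(y)-h(x))\int_x^y\frac{f'(z)^2}{h'(z)}\,dz .
$$
Moreover, for fixed $z$,
$$
\iint_{x<z<y}(h(y)-h(x))w(x)w(y)\,dx\,dy=u(z)-M(z)u(c)-(1-M(z))u(a)\le u(z).
$$
The variance is therefore at most $\int f'^2u/h'\,dz\le\lambda^{-1}\int\sigma^2f'^2w\,dz$.
\end{proof}

Under one more pointwise condition, an odd test function gives the same lower bound for $\Lambda_p$.

\begin{thm}\label{thm:crit}
Let $V$ and $\sigma>0$ be smooth and even, and let $p\in(1,2)$ and $\lambda>0$. Assume that there is a smooth odd function $g$ with $g'>0$ such that $h:=-\LL g$ satisfies
\begin{equation}\label{eq:crit}
h'\ge\lambda g'\qquad\text{and}\qquad 2p\,\sigma(\sigma g')'\le(2-p)\,h\qquad\text{on }[0,\infty).
\end{equation}
Then $\Lambda_p\ge\lambda$.
\end{thm}

The first step of the proof is the alternative of Rothaus \cite{rothaus}, and the second is a monotonicity property of extremals of the kind established by Miclo \cite{miclo}. We then compare an extremal with its reflection and use an identity of Pohozaev type.

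\begin{proof}
The odd change of variable $x\mapsto\int_0^xdu/\sigma(u)$ preserves the assumptions and the conclusion. It reduces us to the case $\sigma\equiv1$ on a symmetric open interval. It is enough to prove the inequality for $\mu_J$, for every compact subinterval $J=[-r,r]$. We keep the notation $\mu$ and $e^{-V}$ for this measure and its density.

Let $\rho$ be the best constant in \eqref{eq:beckner} on $H^1(J)$. Since $h'$ and $g'$ are even, Lemma \ref{lem:cw} shows that the spectral gap on $J$ is at least $\lambda$. Hence $\rho>0$ by \eqref{eq:trivial}. Suppose for a contradiction that $\rho<\lambda$.

\smallskip
$\circ$ \emph{There is a nonconstant extremal.} Take a minimizing sequence $f_n\ge0$ with $\|f_n\|_2=1$. It is bounded in $H^1(J)$, so a subsequence converges uniformly, and weakly in $H^1(J)$, to some $f\ge0$. If $f\equiv1$, a Taylor expansion around the mean of $f_n$ gives $B_p(f_n)=(1+o(1))\Var_\mu(f_n)$, and then $\rho\ge\lambda$. So $f$ is nonconstant, and it is extremal by lower semicontinuity. We normalize it by $\|f\|_p=1$. The Euler--Lagrange equation shows that $f\in C^2(J)$ and
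\begin{equation}\label{eq:EL}
-\LL f=F(f),\qquad f'(\pm r)=0,\qquad\text{where}\quad F(s):=\rho\,\frac{s-s^{p-1}}{2-p}.
\end{equation}

\smallskip
$\circ$ \emph{The extremal is monotone.} Let $x_0\in(-r,r)$ be a zero of $f'$. We claim that $f$ vanishes identically on one side of $x_0$. Otherwise one of the intervals $[-r,x_0]$ and $[x_0,r]$, call it $I$, satisfies $m:=\int f^pd\mu_I\in(0,1]$. Let $\hat f$ be equal to $f$ on $I$ and to $f(x_0)$ on $J\setminus I$, and let $t:=\|\hat f\|_p$. The function
$$
\Theta(s):=s^2-\frac2p\,t^{2-p}s^p+\frac{2-p}{p}\,t^2
$$
is nonnegative on $[0,\infty)$, it vanishes only at $s=t$, and $(2-p)B_p(\hat f)=\int\Theta(\hat f)\,d\mu$. Multiplying \eqref{eq:EL} by $f$ and integrating over $I$ gives $(2-p)\EE(\hat f)/\rho=\int_If^2d\mu-\mu(I)m$. The inequality $\rho B_p(\hat f)\le\EE(\hat f)$ thus becomes
$$
\mu(I)\big(m-m^{2/p}\big)+\mu(I)\,\Theta(m^{1/p})+\mu(J\setminus I)\,\Theta(f(x_0))\le0 .
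$$
The three terms are nonnegative, so $m=t=f(x_0)=1$. As $F$ is smooth near $1$ and $F(1)=0$, uniqueness for the Cauchy problem gives $f\equiv1$. This contradiction proves the claim.

It follows that $f$ attains its maximum at an endpoint, which we may take to be $r$ after a reflection. By the claim, there is then $a\in[-r,r)$ such that $f'=0$ on $[-r,a]$, while $f>0$ and $f'>0$ on $(a,r)$.

\smallskip
$\circ$ \emph{The extremal is steeper on the right.} We show that
\begin{equation}\label{eq:steep}
f'(x)\ge f'(-x)\ge0,\qquad x\in[0,r].
\end{equation}
This is clear if $-x\le a$, so we assume that $a<0$ and work on $[0,-a]$. The functions $u(x):=f'(x)$ and $v(x):=f'(-x)$ are $C^1$ on this interval, and they are smooth and positive on $[0,-a)$. Differentiating \eqref{eq:EL} and using that $V$ is even, we get
$$
\LL u=\big(V''-F'(f)\big)u,\qquad\LL v=\big(V''-F'(\check f)\big)v .
$$
Since $F'$ is increasing and $f\ge\check f$ there, the Wronskian $W:=e^{-V}(u'v-uv')$ satisfies
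$$
W'=-e^{-V}\big(F'(f)-F'(\check f)\big)uv\le0 .
$$
At the point $-a$ we have $v=0$ and $v'\le0$, so $W(-a)\ge0$. Hence $W\ge0$ and $u/v$ is nondecreasing. As $u(0)=v(0)$, we obtain \eqref{eq:steep}.

\smallskip
$\circ$ \emph{An integral identity.} For any $G\in C^1(J)$, integration by parts gives
\begin{equation}\label{eq:ibp}
\int g'G'\,d\mu=\int hG\,d\mu+\big[g'Ge^{-V}\big]_{-r}^{r}.
\end{equation}
We multiply \eqref{eq:EL} by $g'f'$ and use \eqref{eq:ibp} with $G=f'^2$. We also multiply \eqref{eq:EL} by $hf$. This yields
$$
\int g'F(f)f'\,d\mu=\int\Big(g''+\frac h2\Big)f'^2\,d\mu,\qquad\int hfF(f)\,d\mu=\int\big(h'ff'+hf'^2\big)\,d\mu .
$$
Now take $G=fF(f)$ in \eqref{eq:ibp}. This function is $C^1$, with $G'=(pF(f)+\rho f)f'$. Combining the three identities, we find
$$
\int\Big(pg''-\frac{2-p}{2}\,h\Big)f'^2\,d\mu=\int(h'-\rho g')ff'\,d\mu+\big[g'fF(f)e^{-V}\big]_{-r}^{r}.
$$
The integral on the right is positive because $\rho<\lambda$. The boundary term is nonnegative because $f(-r)<1<f(r)$. On the left, the factor in front of $f'^2$ is odd, and it is nonpositive on $[0,r]$ by \eqref{eq:crit}. So the left-hand side is nonpositive by \eqref{eq:steep}. This contradiction shows that $\rho\ge\lambda$.
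\end{proof}

In the opposite direction, the usual fourth-order expansion near constants gives an obstruction which involves only the kurtosis of the eigenfunction.

\begin{prop}\label{prop:kurt}
Assume that $\lambda_1$ has an odd eigenfunction $g\in L^4(\mu)$, and let $K:=\|g\|_4^4/\|g\|_2^4$. Then every admissible $p$ satisfies
$$
(p-1)(5K-9)\le K+3 .
$$
\end{prop}

\begin{proof}
We may assume that $\|g\|_2=1$ and $\eta:=p-1>0$. Testing the eigenvalue equation against $\int_0^g3\min\{s^2,N\}\,ds$ and letting $N\to\infty$, we get $3\int g^2\sigma^2g'^2d\mu=\lambda_1K$. Hence $g^2\in H$ and $\EE(g^2)=4\lambda_1K/3$.

Fix $t\in\rr$ and let $f_\varepsilon:=\chi(\varepsilon g)$, with $\chi(z):=1+z+tz^2$. By parity,
$$
\EE(f_\varepsilon)/\lambda_1=\varepsilon^2+\tfrac43Kt^2\varepsilon^4,\qquad\|f_\varepsilon\|_2^2=1+(1+2t)\varepsilon^2+Kt^2\varepsilon^4 .
$$
Since $2p<4$, the function $|\chi|^p$ differs from its Taylor polynomial of degree $4$ at the origin by at most $C\min\{|z|^5,z^4\}$. Dominated convergence then gives
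$$
\|f_\varepsilon\|_p^p=1+p\Big(t+\frac\eta2\Big)\varepsilon^2+K\left(\binom p2t^2+3\binom p3t+\binom p4\right)\varepsilon^4+o(\varepsilon^4),
$$
and therefore
$$
B_p(f_\varepsilon)=\varepsilon^2+\left(K\Big(t^2+\eta t-\frac{\eta(2-\eta)}{12}\Big)-\Big(t+\frac\eta2\Big)^2\right)\varepsilon^4+o(\varepsilon^4).
$$
If $p$ is admissible, comparing the terms of order $4$ shows that for every $t$,
$$
\frac{K+3}{3}\,t^2-(K-1)\eta\,t+\frac{2K\eta-(K-3)\eta^2}{12}\ge0 .
$$
The discriminant, which equals $\frac29K\eta\,\big(\eta(5K-9)-K-3\big)$, must be nonpositive.
\end{proof}

\section{Weighted Beckner inequalities for the Gaussian distribution}
\label{sect:gauss}

We now return to \eqref{eq:bjmG}. When $b<1/2$, an exponent $p$ is admissible if and only if
\begin{equation}\label{eq:gaussB}
(1-b)\,\frac{\|f\|_2^2-\|f\|_p^2}{2-p}\le\int_\rr\frac{f'(x)^2}{1+bx^2}\,\mu(dx),\qquad f\in H .
\end{equation}

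\begin{thm}\label{thm:gauss}
Let $\mu$ be the standard Gaussian measure and $\sigma^2(x)=1/(1+bx^2)$, with $b>0$.
\begin{itemize}
\item[$(i)$] If $b\ge1/2$, then $\Lambda_p=(2-p)/(4b)$ for every $p\in[1,2)$. In particular $p^*=1$.
\item[$(ii)$] If $b<1/2$, then \eqref{eq:gaussB} holds whenever
$$
1\le p\le\max\left\{1+\frac{(1-2b)^2}{3},\ \frac{2(1-b)}{1+3b}\right\},
$$
and it fails whenever $1+(1-2b)^2<p<2$.
\item[$(iii)$] As $b\to0$, we have $p^*=2-8b+O(b^2)$.
\end{itemize}
\end{thm}

\begin{proof}
Let $f_\varepsilon(x)=e^{(1-\varepsilon)x^2/4}$ with $\varepsilon\in(0,1)$. Since $x^2/(1+bx^2)\le1/b$, we have $\EE(f_\varepsilon)\le\|f_\varepsilon\|_2^2/(4b)$. As $\varepsilon\to0$, $\|f_\varepsilon\|_2$ tends to infinity while $\|f_\varepsilon\|_p$ stays bounded. Hence
$$
\Lambda_p\le\frac{2-p}{4b}\qquad\text{for every }b>0 .
$$
With \eqref{eq:bjmG} and \eqref{eq:trivial}, this proves $(i)$. For $b<1/2$, it shows that an admissible $p$ satisfies $p\le2-4b(1-b)=1+(1-2b)^2$.

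From now on let $b<1/2$. To apply Theorem \ref{thm:main} we compute $\lambda_2$. Put $R:=\sqrt{1-2b+9b^2}$ and $\tau:=(1+3b-R)/2$. Then $\tau\in(0,1/2)$ and $\tau(1-\tau)=b(2-3\tau)$. The even function
$$
k(x):=\big((1-\tau)x^2-1\big)e^{\tau x^2/2}
$$
belongs to $H$ and satisfies $\sigma^2k'=(2-3\tau)\,xe^{\tau x^2/2}$, whence $\LL k=-(2-3\tau)k$. It is increasing on $(0,\infty)$, so Lemma \ref{lem:cw} gives $\lambda_2\ge2-3\tau$, and $k$ itself achieves equality. Thus $\lambda_2=(1-9b+3R)/2$. Since $9R^2-(1+7b)^2=8(1-2b)^2$, we obtain
$$
\frac{\lambda_2-\lambda_1}{\lambda_2+\lambda_1}=\frac{3R-1-7b}{3R+3-11b}=\frac{2(1-2b)^2}{3-2b+b^2+3(1-b)R}\ge\frac{(1-2b)^2}{3},
$$
where the last step uses $R\le1+b$. By Theorem \ref{thm:main}, every $p\le1+(1-2b)^2/3$ is admissible.

Next we use the eigenfunction $g(x)=xe^{bx^2/2}$ found in \cite{bjm}, for which $h=-\LL g=(1-b)g$. For $x\ge0$,
$$
\sigma(\sigma g')'=b\left(1+\frac{1}{1+bx^2}\right)g\le2bg .
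$$
So \eqref{eq:crit} holds with $\lambda=1-b$ as soon as $4pb\le(2-p)(1-b)$, that is, $p\le2(1-b)/(1+3b)$. Theorem \ref{thm:crit} completes the proof of $(ii)$, and it gives $p^*\ge2-8b$.

Finally, for $b<1/4$ we have $\|g\|_2^2=(1-2b)^{-3/2}$ and $\|g\|_4^4=3(1-4b)^{-5/2}$. Hence $K=3+12b+O(b^2)$, and for small $b$ Proposition \ref{prop:kurt} yields
$$
p^*\le2-\frac{4(K-3)}{5K-9}=2-8b+O(b^2).
$$
This proves $(iii)$.
\end{proof}

Taking $p=2(1-b)/(1+3b)$ in \eqref{eq:gaussB} and letting $b\to0$, we recover the Gaussian logarithmic Sobolev inequality with its optimal constant. The test functions at infinity only impose $2-p\ge4b(1-b)$. So for small $b$ it is the behaviour near constant functions that limits the improvement.

\section{Weighted Beckner inequalities for generalized Cauchy distributions}
\label{sect:cauchy}

Our last example is \eqref{eq:bjmC}, for which $\LL f=(1+x^2)f''+2(1-\beta)xf'$. The sufficiency in part $(iii)$ below is the one-dimensional case of the theorem of \cite{bgs}, which Theorem \ref{thm:crit} recovers.

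\begin{thm}\label{thm:cauchy}
Let $\mu$ be the generalized Cauchy distribution of parameter $\beta>1/2$, let $\sigma^2(x)=1+x^2$ and let $p\in[1,2)$.
\begin{itemize}
\item[$(i)$] If $\beta\le3/2$, then $\Lambda_p=(2-p)(\beta-1/2)^2$. In particular $p^*=1$.
\item[$(ii)$] If $3/2<\beta\le5/2$, then $\Delta=(2\beta-3)^2/(2\beta-1)^2$. The exponent $p$ is admissible if $p\le1+\Delta/(2-\Delta)$, and it is not admissible if $p>1+\Delta$.
\item[$(iii)$] If $\beta>5/2$, then $p$ is admissible if and only if $p\le2(\beta-1)/\beta$.
\end{itemize}
\end{thm}

\begin{proof}
For $0<s<\beta-1/2$, the even function $f_s(x)=(1+x^2)^{s/2}$ satisfies $\EE(f_s)\le s^2\|f_s\|_2^2$. As $s\uparrow\beta-1/2$, its $L^2$ norm tends to infinity and its $L^p$ norm stays bounded. Therefore
\begin{equation}\label{eq:tailC}
\Lambda_p\le(2-p)(\beta-1/2)^2\qquad\text{and}\qquad\lambda_2\le(\beta-1/2)^2 .
\end{equation}
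With \eqref{eq:bjmC} and \eqref{eq:trivial}, this proves $(i)$.

For $(ii)$ we apply Lemma \ref{lem:cw} on $(0,\infty)$ with $g'(x)=x(1+x^2)^\varepsilon$, where $\varepsilon:=(2\beta-5)/4\le0$. Setting $c:=\beta-1/2$, we have $-\LL g=(cx^2-1)(1+x^2)^\varepsilon$ and
$$
\frac{(-\LL g)'}{g'}=2c+2\varepsilon\,\frac{cx^2-1}{1+x^2}\ge2c(1+\varepsilon)=c^2 .
$$
Hence $\lambda_2=(\beta-1/2)^2$, which gives the value of $\Delta$. The admissible range comes from Theorem \ref{thm:main}. By \eqref{eq:tailC}, an admissible $p$ satisfies $2-p\ge\lambda_1/\lambda_2$, that is, $p\le1+\Delta$.

For $(iii)$ we use the eigenfunction $g(x)=x$. Here $h=2(\beta-1)x$ and $\sigma(\sigma g')'=x$. So \eqref{eq:crit} holds with $\lambda=\lambda_1$ when $p\le(2-p)(\beta-1)$, that is, when $p\le2(\beta-1)/\beta$. Conversely, $g\in L^4(\mu)$ for $\beta>5/2$, and $K=3(2\beta-3)/(2\beta-5)$. Proposition \ref{prop:kurt} then forces
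$$
p-1\le\frac{K+3}{5K-9}=\frac{\beta-2}{\beta},
$$
which is the same condition.
\end{proof}

Thus the one-dimensional range of \cite{bgs} is optimal for $\beta>5/2$, but not for $\beta$ close to $2$. At $\beta=2$ that range reduces to $p=1$, whereas every $p\le18/17$ is admissible.

We end with a comment on the role of symmetry. It cannot be removed from Theorem \ref{thm:main}. Indeed, consider a nonsymmetric diffusion whose normalized first eigenfunction $g$ lies in $L^3(\mu)$ and has $\int g^3d\mu\ne0$. As in the logarithmic case \cite{rothaus}, the expansion
$$
B_p(1+\varepsilon g)=\varepsilon^2+\frac{p-1}{3}\,\varepsilon^3\int g^3d\mu+o(\varepsilon^3)
$$
shows that no $p>1$ is admissible, whatever the rest of the spectrum. In contrast, the proof of Lemma \ref{lem:key} uses only a measure-preserving involution. The lower bound of Theorem \ref{thm:main}$(i)$ therefore holds unchanged on $\rr^n$ for a measure and a weight which are invariant under $x\mapsto-x$. The exact value of $p^*$ remains open for $0<b<1/2$ in Theorem \ref{thm:gauss} and for $3/2<\beta\le5/2$ in Theorem \ref{thm:cauchy}.

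\end{document}
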